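# ONE DRAW AT A TIME: A SHORT PROOF OF THE OOD DECOMPOSITION IN OFFLINE META-REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A context-based offline meta-reinforcement learner enters a new task with an inferred task code, and the return it loses splits exactly into four terms. The theorem of Anonymous (2027) that controls these terms contains five estimates, three for a change of task and two for a change of code. Its proof uses three different arguments to accumulate error over time. We prove the whole theorem from one, with the same constants and no added hypothesis. We read a trajectory as a single sequence of draws, making no distinction between actions and next states, and replace the draws one at a time. The resulting identity has a three-line proof, and each estimate becomes an inequality about one draw. No Bellman operator, distance between trajectory laws, or separate treatment of history-dependent policies is needed. The replacement principle is classical; our contribution is the reduction of the full theorem to it. The finite-horizon theorem and the likelihood-selection guarantee follow as well.

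## 1 INTRODUCTION

In context-based offline meta-reinforcement learning, one policy serves many tasks by conditioning on a code. Anonymous (2027), hereafter *the source paper*, asks why such a policy loses return on an out-of-distribution (OOD) task. Its main result, Theorem 1, writes the loss as two task-transfer terms, an offline gap and a latent term, and bounds the transfer and latent terms.

The decomposition is a cancellation, so all the work lies in the bounds. For total variation, the source paper compares trajectory laws and sums an arithmetico-geometric series. For Wasserstein distance, it solves a linear equation in Bellman operators, and then repeats that argument for deterministic simulators. For the latent term, it proves the performance difference lemma.

These arguments differ because they treat the policy and the environment as different objects. Yet both only draw the next entry of the sequence $s_0,a_0,s_1,a_1,\dots$. A new code changes how the actions are drawn, and new dynamics change how the states are drawn. In both cases the total effect is a sum of single-draw effects (Lemma 1). The lemma assumes neither the Markov property nor additivity of the return, so it covers history-dependent policies and finite horizons as it stands.

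We claim no new inequality and no new telescoping principle. What we add is a proof of the complete theorem with fewer ingredients than the other routes known to us, which Section 4 compares. The entire proof occupies Appendices A.1 to A.3.

## 2 RELATED WORK

**Simulation and performance difference lemmas.** The transfer bounds descend from Kearns & Singh (2002), and the latent bounds from Kakade & Langford (2002). The usual short proof of the simulation lemma is a sup-norm Bellman recursion, reproduced in Appendix A of Lobel & Parr (2024), who also obtain the sharp nonlinear bound. Hidaoui et al. (2026) give a version for history-dependent policies and derive a regret bound of the form (7) below, without the latent term. Müller (1997) treats changes of kernel through integral probability metrics, and Asadi et al. (2018) study the Wasserstein case.

**Joint identities and replacement arguments.** The closest earlier result is Theorem 3.1 of Metelli et al. (2018), a performance difference identity for simultaneous changes of a stationary policy and a transition model under a common reward $r(s,a)$. Xu et al. (2024) handle a joint change by chaining the performance difference lemma with the telescoping lemma of Luo et al. (2019). Viewing the transition kernel as a second player's policy is standard in robust control; see, for example, Lemma 2.1 of Li et al. (2026). Our Lemma 1 is the replacement method of Lindeberg (1922), applied to the martingale of conditional means of Doob (1940). A deterministic finite-horizon instance appears in Wang (2026, Appendix A.7).

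## 3 ANATOMY OF THE PROOF

We first fix the setting, which is that of the source paper, and then state the lemma and the theorem.

Tasks $M_\theta=(\mathcal S,\mathcal A,P_\theta,r_\theta,\gamma,\rho)$ have a common discount $\gamma\in[0,1)$ and initial law $\rho$. All rewards $r_\theta(s,a,s')$ lie in one interval of length $\Delta_r$. A policy draws $a_t$ given $(s_0,a_0,\dots,s_t)$. Put

$$J_\theta(\pi):=\mathbb E^{\pi,\theta}\sum_{t\ge0}\gamma^t r_\theta(s_t,a_t,s_{t+1}),\qquad J^*(\theta):=\sup_\pi J_\theta(\pi).$$

For stationary Markov $\pi$, let $V^\pi_\theta(s)$ and $Q^\pi_\theta(s,a)$ be the expected returns from $s$ and from $(s,a)$. The state occupancy is $d^\pi_\theta:=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t)$, and the set $\mathcal K$ contains the support of every state-action occupancy.

There are training tasks $\theta_1,\dots,\theta_n$ with codes $\bar z_1,\dots,\bar z_n$, a target task $\theta^*$ and an inferred code $\hat z$. The evaluated policy $\pi_z^{\rm ev}$ is stationary Markov. It is either a stochastic policy $\pi_z$ or a deterministic policy $\mu_z$.

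**Task pseudometrics.** Let $\rho_{\mathcal S}$ be a metric on states and $W_1$ its Wasserstein distance. The three pseudometrics are

$$d(\theta,\theta'):=\sup_{\mathcal K}\sup_{s'}|r_\theta-r_{\theta'}|+\frac{\Delta_r}{1-\gamma}\sup_{\mathcal K}\mathrm{TV}(P_\theta,P_{\theta'}),\tag{1}$$

$$d_{\rm W}(\theta,\theta'):=\sup_{\mathcal K}\sup_{s'}|r_\theta-r_{\theta'}|+c_P\sup_{\mathcal K}W_1(P_\theta,P_{\theta'}),\tag{2}$$

$$d^{\rm pt}_{\rm W}(\theta,\theta'):=\sup_{\mathcal K}\big\{|\tilde r_\theta-\tilde r_{\theta'}|+c_P\,\rho_{\mathcal S}(f_\theta,f_{\theta'})\big\}.\tag{3}$$

The last is defined for deterministic transitions $s'=f_\theta(s,a)$, with $\tilde r_\theta(s,a):=r_\theta(s,a,f_\theta(s,a))$.

**Assumptions.** Fix a pair of tasks. Every policy is called *admissible* for $d$. A stationary Markov policy $\pi$ is admissible for the other two pseudometrics if, in one task $\theta'$ of the pair, $V^\pi_{\theta'}$ is $L_V$-Lipschitz and:

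- for $d_{\rm W}$, the map $r_{\theta'}(s,a,\cdot)$ is $L_r$-Lipschitz for all $(s,a)\in\mathcal K$, and $L_r+\gamma L_V\le c_P$;
- for $d_{\rm W}^{\rm pt}$, we have $\gamma L_V\le c_P$.

For an index $i$ and $D\in\{d,d_{\rm W},d_{\rm W}^{\rm pt}\}$, the hypotheses are as follows.

- **(R)** For the pair $(\theta^*,\theta_i)$, the policy $\pi^{\rm ev}_{\bar z_i}$ is admissible for $D$, and each of the two tasks has an admissible $\epsilon$-optimal policy for every $\epsilon>0$.
- **(S)** Under stochastic evaluation, $\sup_s\mathrm{TV}(\pi_{\hat z}(\cdot\mid s),\pi_{\bar z_i}(\cdot\mid s))\le L_\pi\|\hat z-\bar z_i\|_2$. Under deterministic evaluation, $\sup_s\|\mu_{\hat z}(s)-\mu_{\bar z_i}(s)\|_2\le L_\mu\|\hat z-\bar z_i\|_2$.
- **(Q)** The map $Q^{\mu_{\bar z_i}}_{\theta^*}(s,\cdot)$ is $L_Q$-Lipschitz for $s\in\operatorname{supp}d^{\mu_{\hat z}}_{\theta^*}$.

Condition (R) is automatic for $D=d$. Otherwise it is the source paper's common-coefficient condition.

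**Replacing one draw.** Consider two ways, $p$ and $q$, of generating a sequence $x=(x_0,x_1,\dots)$. Both give $x_0$ the same law. For $k\ge1$ they draw $x_k$ from kernels $p_k(\cdot\mid x_{<k})$ and $q_k(\cdot\mid x_{<k})$, respectively. For a bounded measurable payoff $G(x)$, the *forecast* $g_k(x_0,\dots,x_k)$ is the mean of $G$ when $q$ draws all later entries.

**Lemma 1 (Replacement).** *Suppose that fixing $x_0,\dots,x_k$ always confines $G$ to an interval of length $\omega_k$, where $\omega_k\to0$. Then*

$$\mathbb E_pG-\mathbb E_qG=\sum_{k\ge1}\mathbb E_p\,e_k,\qquad e_k:=\int g_k(x_{<k},y)\,(p_k-q_k)(dy\mid x_{<k}).\tag{4}$$

In words, $e_k$ is the effect of changing draw $k$ alone, when $p$ has produced the past and $q$ will produce the future.

**Theorem 1 (OOD decomposition; Anonymous, 2027).** *For every $\theta^*$, $\hat z$ and $i$,*

$$\begin{aligned}J^*(\theta^*)-J_{\theta^*}(\pi^{\rm ev}_{\hat z})={}&\underbrace{J^*(\theta^*)-J^*(\theta_i)}_{A_i}+\underbrace{J^*(\theta_i)-J_{\theta_i}(\pi^{\rm ev}_{\bar z_i})}_{\varepsilon_i}\\&+\underbrace{J_{\theta_i}(\pi^{\rm ev}_{\bar z_i})-J_{\theta^*}(\pi^{\rm ev}_{\bar z_i})}_{B_i}+\underbrace{J_{\theta^*}(\pi^{\rm ev}_{\bar z_i})-J_{\theta^*}(\pi^{\rm ev}_{\hat z})}_{C_i}.\end{aligned}\tag{5}$$

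*(a) For each $D\in\{d,d_{\rm W},d^{\rm pt}_{\rm W}\}$ satisfying (R), we have $|A_i|,|B_i|\le D(\theta^*,\theta_i)/(1-\gamma)$.*

*(b) Under stochastic evaluation and (S), we have $|C_i|\le\Delta_rL_\pi\|\hat z-\bar z_i\|_2/(1-\gamma)^2$.*

*(c) Under deterministic evaluation, (S) and (Q),*

$$|C_i|\le\frac{L_Q}{1-\gamma}\,\mathbb E_{s\sim d^{\mu_{\hat z}}_{\theta^*}}\|\mu_{\hat z}(s)-\mu_{\bar z_i}(s)\|_2\le\frac{L_QL_\mu}{1-\gamma}\|\hat z-\bar z_i\|_2.\tag{6}$$

*Consequently, with $\bar C_i$ any applicable bound from (b) or (c), and with $i$ ranging over the indices that satisfy the hypotheses,*

$$J^*(\theta^*)-J_{\theta^*}(\pi^{\rm ev}_{\hat z})\le\min_i\Big\{\frac{2D(\theta^*,\theta_i)}{1-\gamma}+\varepsilon_i+\bar C_i\Big\}.\tag{7}$$

*Proof idea.* Take $G$ to be the return. A draw at time $t$ can move it by at most $\gamma^t\Delta_r/(1-\gamma)$. This one observation verifies the hypothesis of Lemma 1 and gives both total-variation bounds. In the other three cases, the assumptions say that the effect of a draw is Lipschitz in the value drawn (Appendix A).

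## 4 COMPARISON: WHERE THE WORK IS SAVED

Each route in Table 1 accumulates error over time and then bounds the error of one step. The one-step bounds are essentially the same throughout, so the table lists what else is required.

**Table 1: Routes to the full statement of Theorem 1.**

| route | arguments over time | supporting steps |
|---|---|---|
| source paper | three, one of them run twice | distance between trajectory laws; the series $\sum_t(t+1)\gamma^t$; inversion of a Bellman equation; performance difference lemma |
| sup-norm recursion, then performance difference | two | value functions on histories; Bellman equations; restriction of the recursion to $\mathcal K$ |
| extending Metelli et al. (2018) | one | auxiliary MDP with histories as states; extension to rewards $r(s,a,s')$; Bellman equations to turn advantages into kernel differences |
| this paper | one | iterated expectation |

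**Against the recursion.** The sup-norm recursion is very short for a single stationary policy. It discards the distribution of visited states, however, so the occupancy average in (6) needs a second argument. Lemma 1 retains that distribution. For the same reason, it uses the model error only where the process actually goes.

**Against the joint identity.** The third row is the nearest competitor. Once extended as listed, it yields the same formula as Lemma 1 applied to returns. The saving is that none of those steps has to be taken: Lemma 1 allows dependence on the whole past from the outset, and its terms are already kernel differences. The functions $V$ and $Q$ enter our proof only because the Lipschitz hypotheses are phrased in terms of them.

## 5 LIKELIHOOD SELECTION

The source paper applies Theorem 1 to a rule that selects a training code by likelihood. We include that guarantee to show that it needs none of the source paper's lemmas either.

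Let the tasks be deterministic, with Euclidean states, and write $y_\theta(s,a):=(f_\theta(s,a)-s,\ \tilde r_\theta(s,a))$. With code $\bar z_i$, a Gaussian decoder predicts $\hat y_i(s,a)$ using fixed positive coordinate widths $\sigma$. Let $\sigma_r$ be the reward width and $\sigma^{\Delta s}_{\max}$ the largest state width. Define

$$N(u,v):=c_P\|u\|_2+|v|,\qquad c_\sigma:=\sigma_r+c_P\sigma^{\Delta s}_{\max},\qquad \ell_i:=\|(y_{\theta^*}-\hat y_i)/\sigma\|_2^2.$$

The context consists of $m$ i.i.d. pairs $(s_j,a_j)$ from a law $\nu$ on $\mathcal K$, together with their outcomes, and each $R_i:=\mathbb E_\nu\ell_i$ is finite. The maximum-likelihood index $\hat\imath$ minimises $\sum_j\ell_i(s_j,a_j)$. Fix a minimiser $i_{\rm L}$ of $R_i$, and put $\Delta_i:=(R_i-R_{i_{\rm L}})/2$ and $\Delta_{\min}:=\min_{i\ne i_{\rm L}}\Delta_i$. Assume, for all $i$:

- **(D1)** $\sup_{\mathcal K}N(\hat y_i-y_{\theta_i})\le\delta$.
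- **(D2)** $Y_i:=(\ell_i-\ell_{i_{\rm L}})/2$ satisfies $\mathbb E_\nu e^{\lambda(Y_i-\Delta_i)}\le e^{\lambda^2\sigma_\ell^2/2}$ for all real $\lambda$.
- **(D3)** $\sup_{\mathcal K}N(y_{\theta^*}-\hat y_i)\le C_{\mathcal K}\,\mathbb E_\nu N(y_{\theta^*}-\hat y_i)+\kappa$, where $C_{\mathcal K}\ge1$ and $\kappa\ge0$.

**Theorem 2 (Theorem 2-A of Anonymous, 2027).** *Assume (D1) to (D3) and, if the dynamics differ, (R) for $d^{\rm pt}_{\rm W}$ and every $i$. With probability at least $1-(n-1)\exp(-m\Delta_{\min}^2/(2\sigma_\ell^2))$, we have $\hat\imath=i_{\rm L}$ and*

$$J^*(\theta^*)-J_{\theta^*}(\pi^{\rm ev}_{\bar z_{\hat\imath}})\le\frac{2\big(C_{\mathcal K}c_\sigma\sqrt{\min_iR_i}+\kappa+\delta\big)}{1-\gamma}+\varepsilon_{i_{\rm L}}.\tag{8}$$

*Under shared dynamics, one may set $c_P=0$ and keep only the reward coordinate in $\ell_i$.*

The proof is a Chernoff bound followed by a triangle inequality, as in the source paper, with the intermediate lemmas removed (Appendix B).

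## 6 LIMITATIONS AND CONCLUSION

The simplification concerns the theorem as a whole. For any one of its five estimates, restricted to stationary policies, a standard proof is about as short as ours. Relative to an extension of Metelli et al. (2018), we remove supporting steps but keep the underlying idea of telescoping. We also retain the linear constants of the source paper and do not recover the nonlinear refinement of Lobel & Parr (2024).

Within these limits, the transfer terms and the latent term need no separate theories. Each is controlled by summing the effects of single draws on a forecast of the return.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## A PROOFS FOR SECTION 3

### A.1 Conventions

All rewards and kernels are measurable. Forecasts are defined at every prefix by running the kernels from that prefix, just as $V$ and $Q$ are defined at every state, so $p$ and $q$ may be mutually singular. Supports are understood to carry full measure. Thus, whenever $\gamma^t>0$, almost surely $(s_t,a_t)\in\mathcal K$ and $s_t\in\operatorname{supp}d^\pi_\theta$. Times with $\gamma^t=0$ contribute nothing below.

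Let $\mathrm{TV}(\alpha,\beta):=\sup_E|\alpha(E)-\beta(E)|$, and let $W_1(\alpha,\beta)$ be the infimum of $\mathbb E\rho_{\mathcal S}(Y,Y')$ over couplings of $\alpha$ and $\beta$. For bounded measurable $h$,

$$\Big|\int h\,d(\alpha-\beta)\Big|\le\begin{cases}\omega\,\mathrm{TV}(\alpha,\beta)&\text{if $h$ takes values in }[u,u+\omega],\\ L\,W_1(\alpha,\beta)&\text{if $h$ is $L$-Lipschitz.}\end{cases}\tag{9}$$

The first case holds because the integral equals $\int_u^{u+\omega}(\alpha-\beta)\{h>v\}\,dv$. The second holds because it equals $\mathbb E[h(Y)-h(Y')]$ under every coupling.

### A.2 Proof of Lemma 1

Integrating the last argument of $g_k$ against $q_k$ gives $g_{k-1}$, so $\mathbb E_pe_k=\mathbb E_pg_k-\mathbb E_pg_{k-1}$. The first $k$ terms of (4) therefore sum to $\mathbb E_pg_k-\mathbb E_pg_0$. Finally, $\mathbb E_pg_0=\mathbb E_qG$ because the law of $x_0$ is shared, and $|g_k-G|\le\omega_k\to0$. □

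### A.3 Proof of Theorem 1

Take $x=(s_0,a_0,s_1,a_1,\dots)$, so that $x_{2t+1}=a_t$ and $x_{2t+2}=s_{t+1}$. Let $p$ run a policy $\pi$ in task $\theta$, let $q$ run $\pi'$ in $\theta'$, and put $G:=\sum_t\gamma^tr_{\theta'}(s_t,a_t,s_{t+1})$.

The history up to $s_t$ determines the sum $G_{<t}$ of the first $t$ terms. It therefore confines $G$, and every later forecast, to an interval of length $\gamma^t\Delta_r/(1-\gamma)$. Hence Lemma 1 applies, and (9) gives

$$|e_k|\le\frac{\gamma^t\Delta_r}{1-\gamma}\,\mathrm{TV}(p_k,q_k),\qquad k\in\{2t+1,\,2t+2\}.\tag{10}$$

If $\pi'$ is stationary Markov, the definitions of $Q:=Q^{\pi'}_{\theta'}$ and $V:=V^{\pi'}_{\theta'}$ give

$$g_{2t+1}=G_{<t}+\gamma^tQ(s_t,a_t),\qquad g_{2t+2}=G_{<t}+\gamma^t\big[r_{\theta'}(s_t,a_t,s_{t+1})+\gamma V(s_{t+1})\big].\tag{11}$$

**Changing the code.** Take $\theta=\theta'=\theta^*$, $\pi=\pi^{\rm ev}_{\hat z}$ and $\pi'=\pi^{\rm ev}_{\bar z_i}$. Only the action kernels differ, so $-C_i=\sum_t\mathbb E_pe_{2t+1}$. Summing (10) and using (S) proves (b). For deterministic policies, (11) and (Q) give, almost surely,

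$$|e_{2t+1}|=\gamma^t\big|Q(s_t,\mu_{\hat z}(s_t))-Q(s_t,\mu_{\bar z_i}(s_t))\big|\le\gamma^tL_Q\|\mu_{\hat z}(s_t)-\mu_{\bar z_i}(s_t)\|_2.$$

Taking expectations and summing proves the first inequality of (c), and (S) gives the second.

**Changing the task.** Let $\{\theta,\theta'\}=\{\theta^*,\theta_i\}$ and let $\pi=\pi'$ be admissible for $D$. Since $D$ is symmetric, we may name the tasks so that any required Lipschitz conditions hold in $\theta'$. Only the state kernels differ, so adding $J_\theta(\pi)-\mathbb E_pG$ to (4) gives

$$J_\theta(\pi)-J_{\theta'}(\pi)=\sum_t\mathbb E_p\,b_t,\qquad b_t:=\gamma^t(r_\theta-r_{\theta'})(s_t,a_t,s_{t+1})+e_{2t+2}.\tag{12}$$

In each case, $|b_t|\le\gamma^tD(\theta,\theta')$ almost surely:

- For $d$, apply (10).
- For $d_{\rm W}$, apply (9), since (11) shows that $g_{2t+2}$ is $\gamma^tc_P$-Lipschitz in $s_{t+1}$.
- For $d^{\rm pt}_{\rm W}$, we have $s_{t+1}=f_\theta(s_t,a_t)$, so (11) gives $b_t=\gamma^t\big[\tilde r_\theta-\tilde r_{\theta'}+\gamma V\circ f_\theta-\gamma V\circ f_{\theta'}\big](s_t,a_t)$, and $\gamma V$ is $c_P$-Lipschitz.

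Thus $|J_{\theta^*}(\pi)-J_{\theta_i}(\pi)|\le D(\theta^*,\theta_i)/(1-\gamma)$ for every admissible $\pi$. Choosing $\pi=\pi^{\rm ev}_{\bar z_i}$ bounds $|B_i|$. By (R), both optimal returns are suprema over the admissible policies, so the same bound holds for $|A_i|$. This proves (a).

Identity (5) holds by cancellation. Inserting the bounds and minimising over $i$ gives (7). □

### A.4 Finite-horizon undiscounted version

Let returns now be sums of $H$ undiscounted rewards, with occupancies taken over $t<H$. Use $G:=\sum_{t<H}r_{\theta'}(s_t,a_t,s_{t+1})$ in Appendix A.3. Then $e_k=0$ for $k>2H$, and the coefficient in (10) becomes $(H-t)\Delta_r$. For time-dependent Markov policies, (11) holds with $\gamma=1$ and the time-indexed values $Q_t$ and $V_{t+1}$. Summing the same estimates over $t<H$ gives

$$|A_i|,|B_i|\le H\sup_{\mathcal K}\sup_{s'}|r_{\theta^*}-r_{\theta_i}|+\binom{H+1}{2}\Delta_r\sup_{\mathcal K}\mathrm{TV}(P_{\theta^*},P_{\theta_i}).$$

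Under (S), and under (Q) for each $Q_t$ with constant $L_{Q,t}$ in the deterministic case, it also gives

$$|C_i|\le\|\hat z-\bar z_i\|_2\cdot\begin{cases}\binom{H+1}{2}\Delta_rL_\pi&\text{(stochastic)},\\ L_\mu\sum_{t<H}L_{Q,t}&\text{(deterministic)}.\end{cases}$$

These are the bounds of the source paper's Theorem 1-H. Likewise, if the kernels are deterministic and the policies in (R) are time-dependent Markov with $c_P$-Lipschitz $V_{t+1}$, then $|b_t|\le d^{\rm pt}_{\rm W}$ and $|A_i|,|B_i|\le H\,d^{\rm pt}_{\rm W}(\theta^*,\theta_i)$.

*Remark 1 (Success indicators).* Lemma 1 also applies to any measurable $[0,1]$-valued function $G$ of a length-$H$ trajectory, and (9) then gives $|e_k|\le\mathrm{TV}(p_k,q_k)$. Changing only the dynamics, or only the policy, therefore moves $\mathbb EG$ by at most $H$ times the largest one-step total variation. Replacing $G$ by $G'$ adds at most $\sup|G-G'|$. This is Corollary 1 of the source paper.

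## B PROOF OF THEOREM 2

Selecting $i\ne i_{\rm L}$ requires $\sum_jY_i(s_j,a_j)\le0$. With $\lambda=\Delta_i/\sigma_\ell^2$, Markov's inequality, independence and (D2) bound the probability of this event by

$$\big(\mathbb E_\nu e^{-\lambda Y_i}\big)^m\le\exp\big(-m\Delta_i^2/(2\sigma_\ell^2)\big).$$

A union bound gives the stated probability that $\hat\imath=i_{\rm L}$.

Now take $i=i_{\rm L}$. The seminorm $N$ satisfies $N(w)\le c_\sigma\|w/\sigma\|_2$. The triangle inequality, (D1), (D3) and Jensen's inequality therefore give

$$d^{\rm pt}_{\rm W}(\theta^*,\theta_i)=\sup_{\mathcal K}N(y_{\theta^*}-y_{\theta_i})\le C_{\mathcal K}\,\mathbb E_\nu N(y_{\theta^*}-\hat y_i)+\kappa+\delta\le C_{\mathcal K}c_\sigma\sqrt{R_i}+\kappa+\delta.$$

Apply (5) with $\hat z=\bar z_i$, so that $C_i=0$, and use Theorem 1(a) to obtain (8).

If the dynamics are shared, every $e_{2t+2}$ in (12) vanishes and $b_t=\gamma^t(\tilde r_\theta-\tilde r_{\theta'})(s_t,a_t)$ for every policy. The bounds of Theorem 1(a) then hold without (R), for any $c_P\ge0$. For $c_P=0$, the seminorm $N$ sees only the reward coordinate, so the argument is unchanged when the other coordinates are removed from $\ell_i$. □

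Under the finite-horizon Lipschitz conditions of Appendix A.4, the same proof gives (8) for undiscounted returns, with $H$ in place of $1/(1-\gamma)$.
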